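# The Speed of Compliance with Algorithmic Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

When participation in a trial is voluntary, a planner can use recommendations as instrumental variables, and can use the resulting evidence to persuade more agents to comply. Ngo, Stapleton, Syrgkanis and Wu (2021) showed that this process can end in full compliance. We determine how fast it can go. To each population of Bayesian agents choosing between treatment and control, we attach an explicit number $N$, computed from the distribution of their skepticism and the noise level $\sigma$. Under worst-case confounding, estimating the treatment effect to accuracy $\varepsilon$ takes $\Theta(N+\sigma^2/\varepsilon^2)$ rounds. If every agent can be persuaded, the minimax regret is $\Theta(\min\{T,N+\sigma\sqrt T\})$. The constants depend only on a bound on skepticism. In particular, persuasion overcomes the weak-instrument barrier. If a fraction $p$ of agents comply initially, IV regression needs order $1/p^2$ samples, but order $1/p$ rounds suffice to win over the population, and in general no fewer do.

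## 1 Introduction

An experimenter often cannot assign a treatment and can only encourage it. A clinic can suggest a vaccine, and an agency can invite workers to a training program, but each person decides whether to accept. Randomized encouragement still identifies the treatment effect through instrumental variable (IV) regression. Its cost depends on compliance: if a fraction $p$ of people respond, the required sample size grows as $1/p^2$.

Ngo et al. (2021) observed that compliance can be increased. In their model, agents have private priors and confounded baseline rewards, and they follow a recommendation when it carries enough evidence. Compliers produce evidence, which produces more compliers. Their policy starts this loop by exploring with a small probability $\rho$ for order $\sigma^2/(p\rho)^2$ rounds (their Lemma 5.2). They identify this stage as the main source of inefficiency and ask whether fewer samples suffice. They give no lower bound.

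In this paper, we find the optimal duration of the loop for every population. Only one feature of each prior matters, which we call its *skepticism*: the exponential tilt that makes the agent indifferent. Let $F(m)$ be the fraction of agents with skepticism at most $m$. The duration is a Riemann sum $N$ for

$$\int \frac{dm}{r(m)\,s(m)},\qquad r(m)=\frac{F(m)}{\sigma},\qquad s(m)=\min\Big\{1,\ \sup_{m'\ge m,\ m'>0}\frac{r(m')}{m'}\Big\}. \tag{1}$$

The supremum looks ahead. Progress at one level of skepticism is faster when many agents are waiting at a higher level, even though they do not yet comply.

To see why, take $\sigma=1$ and run an instrument of strength $p$ for $n$ rounds. With probability roughly $2^{-n}$, every outcome favors the treatment. As a function of the effect $\theta$, the likelihood of this event is roughly proportional to $e^{np\theta}$. So for $n$ of order $1/p$, the event convinces most agents, although typical data are still useless. The planner can hide a strong experiment behind this rare event, and then increase the probability of experimenting geometrically. Recovering the factor $2^{-n}$ takes only $O(n)$ more rounds.

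**Partial compliance.** Section 3 applies this idea at every scale and builds a strong instrument in $O(N)$ rounds. A variant that does not know the shape of $F$ loses only logarithmic factors.

**Complete non-compliance.** Section 4 starts, as Ngo et al. do, from a persuasive event in confounded data. It replaces their $\sigma^2/(p\rho)^2$ rounds by $O(\sigma^2(1/p+\log(1/\rho)))$.

**Estimation and regret.** Section 5 shows that after this additive delay, the planner attains the rates of a fully compliant trial. A fraction of initial compliers of order $1/T$ is enough for error $O(1/\sqrt T)$.

**Lower bounds.** Section 6 shows that no policy, with any set of messages, can beat $N$ by more than a constant factor. It also shows that exponentially rare messages are necessary for the $1/p$ rate.

### 1.1 Related Work

Incentivized exploration began with Kremer et al. (2014) and Che and Hörner (2018). We use the hidden exploration technique of Mansour et al. (2015). Geometric growth of the exploration probability is also known: Sellke and Slivkins (2021) develop it for stochastic bandits, starting from a rare run of zero rewards. Schiffer and Sellke (2025) repeatedly double a weak signal in linear bandits by conditioning on its sign, which parallels the case $F(m)\approx p+m$ below. Our logarithmic dependence on $1/\rho$ comes from these ideas. Those two papers have a common prior, full compliance and no confounding. Our contribution is the optimal trade between the rarity of evidence and its strength when compliance is partial, with a matching lower bound for every population.

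Other work on heterogeneous agents asks different questions. Immorlica et al. (2019) study which type–action pairs can be explored. Li and Slivkins (2022) optimize the main stage of a trial, given enough warm-up data. Ramalingam et al. (2026) obtain approximate incentive compatibility with unknown priors, for agents who are unsure of their arrival time.

In econometrics, compliance types are fixed (Imbens and Angrist, 1994), as they are in the bandit model of Kallus (2018). IV estimates then become inconsistent when the first stage has order $T^{-1/2}$ (Staiger and Stock, 1997). We show that with Bayesian participants the threshold is $T^{-1}$.

Our lower bound applies a convex potential to the norm of a vector-valued martingale, a method used by Pinelis (1994). Here the size of each increment depends on a conditional expectation of that norm, and the planner chooses the conditioning.

## 2 Treatment-Control Model

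We use the binary model of Ngo et al. In round $t\le T$, an agent arrives with a private type $u_t$, drawn independently from a distribution $\mathcal U$. The agent receives a recommendation $z_t\in\{0,1\}$, chooses $x_t\in\{0,1\}$, and obtains

$$y_t=\theta x_t+g_t .$$

An unknown *state* $\omega$ determines the effect $\theta\in[-1,1]$ and the law of the baseline reward for each type. Given $\omega$ and $u_t$, the baseline $g_t$ is drawn independently from this law. We assume only that its second moment is at most $\sigma^2$, where $\sigma\ge1$. We write $\mathbb P_\omega$ for probability in state $\omega$.

**History and policy.** The planner observes $(z_t,x_t,y_t)$. It commits to a public policy, which may use private randomness and remember it across rounds.

**Beliefs and choices.** Type $u$ has a prior over states, with expectation $\mathbb E_u$ and mean effect $\mu_u=\mathbb E_u[\theta]$. Agents know the policy, their round, $\mathcal U$, and the prior of each type. They do not see the history. On receiving $z$, an agent takes the treatment if $\mathbb E_u[\theta\mathbf 1\{z_t=z\}]>0$ and the control if it is negative. Ties go to the recommended action, as is usual in incentivized exploration. (Ngo et al. break ties toward control.) In a given round, a type *complies* if it chooses $x=z$ for both values of $z$, and *defies* if it chooses $x=1-z$ for both.

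**Objectives.** A *population* consists of $\mathcal U$ and each type's marginal prior on $\theta$. An *instance* adds the states and the full priors, and so fixes the confounding and the beliefs about it. We measure each population by its hardest instance. Its *sample complexity* is the least $T$ for which some policy and estimator satisfy $\mathbb P_\omega[|\hat\theta-\theta|>\varepsilon]\le1/4$ in every state. Its *minimax regret* is the least achievable value of $\sup_\omega\mathbb E_\omega[T\max(\theta,0)-\sum_t\theta x_t]$.

### 2.1 Skepticism and the Compliance Time

**Definition 2.1 (Skepticism).** The skepticism of type $u$ is

$$\kappa_u=\inf\big\{m\ge0:\ \mathbb E_u[\theta e^{-m\theta}]\le0\le\mathbb E_u[\theta e^{m\theta}]\big\},$$

and $F(m)=\mathcal U\{u:\kappa_u\le m\}$.

The map $m\mapsto\mathbb E_u[\theta e^{m\theta}]$ is continuous and nondecreasing, so both inequalities hold exactly when $m\ge\kappa_u$. A prior $\mathcal N(\mu,v)$ truncated to $[-1,1]$ has skepticism $|\mu|/v$. The initial compliers are the fraction $F(0)$ of agents with $\mu_u=0$.

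Throughout, $K\ge1$ is a number with $F(K)\ge1/2$. **Constants written $c$, $C$, $O(\cdot)$ or $\Theta(\cdot)$ depend only on $K$** unless stated otherwise.

For regret we need every agent to be persuadable. Call a population *open-minded* if $\mathbb E_u[\theta_+]\ge1/K$ and $\mathbb E_u[\theta_-]\ge1/K$ for all $u$, where $\theta_\pm=\max(\pm\theta,0)$. This implies $F(K)=1$, because $\mathbb E_u[\theta e^{K\theta}]\ge 1/K-1/(eK)>0$, and symmetrically.

**Definition 2.2 (Compliance time).** Let $r$ and $s$ be as in (1). If $F(0)=0$, set $N=\infty$. Otherwise define *checkpoints*

$$m_0=0,\qquad m_{j+1}=\min\{K,\ \max\{2m_j,\ r(m_j)\}\},$$

let $J$ be the first index with $m_J=K$, and set

$$n_j=\frac{m_{j+1}}{r(m_j)\,s(m_j)},\qquad N=\sum_{j<J}n_j .$$

**Theorem 2.3 (Main theorem).** *There is an absolute constant $\sigma_0$ such that the following holds for every $\sigma\ge\sigma_0$, every population with $F(K)\ge1/2$, and every $\varepsilon\in(0,1/2]$.*

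1. *The sample complexity is $\Theta(N+\sigma^2/\varepsilon^2)$.*
2. *If the population is open-minded, the minimax regret is $\Theta(\min\{T,\ N+\sigma\sqrt T\})$.*

*The upper bounds hold for all $\sigma\ge1$. Their policies use binary recommendations and need no knowledge of the instance beyond $F$, $K$ and $\sigma$. The lower bounds hold even if the planner knows the instance and may send any of countably many messages.*

The upper bounds are Theorems 5.1 and 5.2. The lower bounds follow from Theorem 6.1.

**Example 2.4.** Let $K=1$, $F(1)=1$ and $p\le1/16$. Appendix A gives the following values, with constants depending on $\alpha$.

| $F(m)$ for $m<1$ | Order of $N$ |
|---|---|
| $p$ | $\sigma^2/p$ |
| $\min\{1,p+m^\alpha\}$, $\alpha>1$ | $\sigma^2/p^{1-1/\alpha}$ |
| $\min\{1,p+m\}$ | $\sigma^2\log(1/p)$ |
| $\min\{1,p+m^\alpha\}$, $0<\alpha<1$ | $\sigma^2+\log\log(1/p)$ |

### 2.2 Credible Recommendations as Instruments

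We measure evidence without reference to any prior. An event $A$ has *weight* $a\in(0,1]$ and *credibility $m\ge0$ for treatment* if

$$\theta\,\big(\mathbb P_\omega[A]-ae^{m\theta}\big)\ge0\quad\text{in every state }\omega. \tag{2}$$

Credibility for control is defined with $-\theta$ in place of $\theta$. Credibility $m$ implies every smaller credibility, with the same weight.

**Lemma 2.5 (Compliance with credible recommendations).** *Suppose $\{z_t=1\}$ has weight $a<1$ and credibility $m$ for treatment. Then no type defies in round $t$, and every type with $\mu_u\le0$ and $\kappa_u\le m$ complies. The symmetric statement holds for control.*

*Proof.* Let $G=\mathbb E_u[\theta\mathbf 1\{z_t=1\}]$. By (2), $G\ge a\,\mathbb E_u[\theta e^{m\theta}]\ge a\mu_u$. Rejecting $z_t=1$ requires $G<0$, hence $\mu_u<0$. Rejecting $z_t=0$ requires $\mu_u-G>0$, hence $\mu_u>0$. So no type rejects both. If $\mu_u\le0$ and $\kappa_u\le m$, then $G\ge0\ge\mu_u-G$, and the type rejects neither. ∎

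A *certificate of level $m$ and weight $a$* is a pair of events $(A^+,A^-)$ that the planner has observed. Each has weight $a$ and credibility $2m$, with $A^+$ for treatment and $A^-$ for control. The factor 2 leaves room for exploration.

## 3 Amplifying Partial Compliance

**Assumption 3.1 (Knowledge assumption for Algorithm 2).** The planner knows $\sigma$, $K$ and $F$, and $F(0)>0$.

Set $\gamma=e^{-K}/2$, $\ell_0=\lceil8K\rceil$ and $a_*=2^{-\ell_0-1}$. Our goal is a *strong certificate*, meaning one of level $K$ and weight at least $a_*$.

Let $\chi(y)$ be $y/(3\sigma)$ clipped to $[-1,1]$. The *vote* of a round is a random sign, drawn by the planner, with conditional mean $(2z_t-1)\chi(y_t)$. Algorithm 1 hides an experiment behind the current certificate and turns its votes into a new one.

> **Algorithm 1: Block$(h,\ell)$**
>
> **Input:** a certificate $(A^+,A^-)$ of weight $a$, and positive integers $h,\ell$.
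>
> 1. Let $k=256h^2+1$ and $\rho=\gamma a$. Draw one independent event $E$ of probability $\rho$ for the whole block.
> 2. Run $k\ell$ pairs of rounds, each consisting of a *treatment round* and a *control round*.
>    - On $E$, all recommendations are independent fair coins.
>    - Off $E$, a treatment round recommends $1$ exactly when $A^+$ holds, and a control round recommends $0$ exactly when $A^-$ holds.
> 3. On $E$, take the vote of one uniformly chosen round from each pair. Split these votes into $\ell$ groups of size $k$.
> 4. Let $B^\pm$ be the event that $E$ holds and **every** group has majority $\pm1$.

**Lemma 3.2 (Guarantee for one block).** *Suppose the input has level $m\le K$. Then nobody defies, and the complier fractions in the two kinds of round sum to at least $F(m)$. If*

$$\ell\min\{1,\ h\,r(m)\}\ge8m', \tag{3}$$

*then $(B^+,B^-)$ is a certificate of level $m'$ and weight $\rho2^{-\ell}$. The block lasts at most $514h^2\ell$ rounds.*

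*Proof sketch.* Exploration costs at most half of the credibility, so Lemma 2.5 applies. On $E$ the recommendation is a valid instrument, so the votes lean toward the sign of $\theta$ whatever the confounding. Requiring all groups to agree adds up their credibility. Appendix B has the details.

After a block, the planner updates its certificate in one of two ways:

- **Replace:** $A^\pm\leftarrow B^\pm$ and $a\leftarrow\rho2^{-\ell}$.
- **Merge:** $A^\pm\leftarrow(A^\pm\setminus E)\cup B^\pm$ and $a\leftarrow(1-\rho)a+\rho2^{-\ell}$.

Replacing raises the level and spends weight. Merging regains weight. It preserves the level $m$ when (3) holds with $m'=m$, because $E$ is independent of $A^\pm$ and (2) is additive over disjoint events.

A small $h$ makes climbing fast but spends more weight. Algorithm 2 uses each $h$ up to the last checkpoint at which the same $h$ can also regain the weight.

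> **Algorithm 2: Amplifying partial compliance**
>
> Start with $j=0$, $a=1$, and $A^+=A^-$ equal to the sure event.
>
> For $i=0,1,\dots,\lceil\log_2(2\sigma K)\rceil$, run the following phase.
>
> 1. Let $h=2^i$, and let $j_i$ be the largest index in $\{0,\dots,J\}$ with $m_{j_i}\le h\,r(m_{j_i})$.
> 2. While $j<j_i$: run Block$(h,L_j)$ with $L_j=\ell_0+\big\lceil 8m_{j+1}/(h\,r(m_j))\big\rceil$, replace, and increase $j$ by one.
> 3. While $a<a_*$: run Block$(h,\ell_0)$ and merge.

The weights do not depend on the data. The schedule is therefore fixed in advance, and the round number reveals nothing to an agent.

**Theorem 3.3 (Time to a strong certificate).** *Under Assumption 3.1, Algorithm 2 produces a strong certificate in $O(N)$ rounds.*

*Proof sketch.* The block leaving $m_j$ has $h\le4/s(m_j)$, so it lasts $O(n_j)$ rounds. Each merge multiplies the weight by a constant greater than one. Regaining the weight thus takes at most a constant times as long as spending it. Appendix B has the details.

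**Corollary 3.4 (Unknown $F$).** *Given only $\sigma$, $K$ and numbers $n,p$, one policy produces a strong certificate in $O(n\log(2\sigma)\log(2\sigma/p))$ rounds for every population with $N\le n$ and $F(0)\ge p$.*

The proof, also in Appendix B, pads the schedule so that it fits all such populations.

## 4 Starting from Complete Non-Compliance

When $F(0)=0$, worst-case confounding makes learning impossible (Theorem 6.1). Ngo et al. avoid this by assuming that some agents are moved by an extreme event $\xi$ in the observational data. We state the assumption in the form we need.

**Assumption 4.1 (Knowledge assumption for an observational start).** The planner knows $\sigma$, $K$, numbers $p>0$ and $\rho_0\in(0,1/2]$, and an event $\xi$ observed in the first $t_0$ rounds. These satisfy:

1. Every type has $\mathbb E_u[\theta\mathbf 1_\xi]\ge\mu_u\mathbb P_u[\xi]$.
2. At least a fraction $p$ of agents have $\mu_u\le0$ and $\rho_0\mu_u+(1-\rho_0)\mathbb E_u[\theta\mathbf 1_\xi]\ge0$.

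The second condition is the incentive inequality behind Lemma 3.2 of Ngo et al. The first says that nobody regards $\xi$ as bad news. It excludes defiers, who are also absent from their analysis.

**Theorem 4.2 (Observational start).** *Under Assumption 4.1, a strong certificate can be produced in $O(N')$ rounds, where*

$$N'=t_0+\sigma^2\Big(\frac1p+\log\frac1{\rho_0}\Big).$$

*Proof sketch.* One block hidden behind $\xi$, with $O(1/p)$ groups, reaches level $K$ with weight $\rho_02^{-O(1/p)}$. Merging then restores the weight. Appendix C has the details.

If $F(0)\ge p$, the assumption holds with $\xi=\emptyset$, $t_0=0$ and $\rho_0=1/2$. By Theorem 2.3 and the first row of Example 2.4, the term $\sigma^2/p$ therefore cannot be improved under this assumption.

## 5 Combined Policy: Estimation and Regret

The two theorems below hold under Assumption 3.1. They also hold under Assumption 4.1, with $N'$ in place of $N$.

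**Theorem 5.1 (Estimation).** *For $T\ge CN$, there is a policy and an IV estimate such that, in every state and for all $\varepsilon\in(0,1]$,*

$$\mathbb P_\omega\big[|\hat\theta-\theta|>\varepsilon\big]\le\frac{C\sigma^2}{T\varepsilon^2}.$$

**Theorem 5.2 (Regret and full compliance).** *For an open-minded population, there is a policy with expected regret $O(N+\sigma\sqrt T)$ in every state. Every agent complies with it after round $O(N)$.*

*Proof sketch.* A strong certificate supports an instrument of constant strength, which gives Theorem 5.1. For Theorem 5.2, the planner recommends the estimated best action while running a sequential test on a small constant share of rounds. Appendix D has the details.

**Corollary 5.3 (Weak instruments).** *A policy depending only on $(T,\sigma,K)$ attains the error bound of Theorem 5.1 whenever $F(0)\ge C\sigma^2/T$. Another such policy has regret $O(\sigma\sqrt T)$ for every open-minded population with $F(0)\ge\sigma/\sqrt T$.*

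*Proof.* Use Assumption 4.1 with $\xi=\emptyset$, $t_0=0$, $\rho_0=1/2$, and $p$ equal to the stated threshold. ∎

## 6 Limits on the Speed of Compliance

In this section, messages come from any countable set and ties are broken by any fixed rule. In the instance below, the state is $\theta$ itself. Let $\mathbb P^t_\theta$ be the law of everything the planner knows after $t$ rounds.

**Theorem 6.1 (Lower bound for every population).** *Let $\sigma\ge\sigma_0$. Every population with $F(K)\ge1/2$ has an instance with sub-Gaussian baselines in which, for every policy and every $\theta\in[-1,1]\setminus\{0\}$,*

$$d_{\mathrm{TV}}(\mathbb P^t_\theta,\mathbb P^t_0)\le\frac1{20}\qquad\text{for all }t\le c\Big(N+\frac{\sigma^2}{\theta^2}\Big).$$

*Proof sketch.* We choose baselines so that the data reveal nothing while agents keep their prior actions. The likelihood function is a martingale in a Sobolev space. A message can only move agents whose skepticism is at most the conditional mean norm of that martingale, and the mass of those agents bounds the next increment. A convex potential adapted to $F$ then bounds the mean norm by a sequence that advances at speed $O(rs)$. Appendix E has the details.

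Our policy relies on very unlikely recommendations. The next result shows that any equally fast policy must do so.

**Proposition 6.2 (Rare messages are necessary).** *In the same instance, suppose all but a fraction $p<1/2$ of agents have $\kappa_u\ge1$. Suppose that in each round, every message has probability either $0$ or at least $\eta$ when $\theta=0$. Then $d_{\mathrm{TV}}(\mathbb P^t_\theta,\mathbb P^t_0)\le1/20$ for all $\theta$ and all*

$$t\le\frac{c\,\sigma^2}{p^2\log(e/\eta)}.$$

The proof is in Appendix E.4. Designs with message probabilities bounded below thus need order $\sigma^2/p^2$ rounds. Reaching $O(\sigma^2/p)$ requires messages of probability $e^{-\Omega(1/p)}$.

## 7 Conclusion

For one treatment and a control, the worst-case price of voluntary participation is an additive delay of order $N$. This delay is determined by the noise level and the distribution of skepticism. It can be quadratically smaller than the cost of estimating the effect from the initial compliers.

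**Ethical considerations.** The speed-up rests on experiments that the planner commits to but rarely runs. It requires agents to trust that commitment and to reason correctly about rare events. Proposition 6.2 gives a lower bound on the cost of forbidding rare messages.

**Future work.** Our upper-bound constants grow exponentially in $K$ and are not optimized. The lower bound concerns worst-case confounding, so favorable instances may allow faster policies. We do not treat several treatments or heterogeneous effects, where skepticism would no longer be a single number.

## Appendix A: Auxiliary Lemmas

**Lemma A.1 (Checkpoints).** *Let $F(0)>0$.*

- (a) *The function $s$ is nonincreasing, and $s(m)\le2s(2m)$.*
- (b) *For $j<J$, we have $s(m_j)^{-2}\le n_j\le(m_{j+1}/r(m_j))^2$.*
- (c) *$N\ge\sigma^2/2$.*

*Proof.* (a) Monotonicity is immediate from (1). The inequality follows from $r(y)/y\le2\cdot r(2y)/(2y)$.

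(b) Since $r\le1\le K$, we have $r(m_j)\le m_{j+1}$. Taking $m'=m_{j+1}$ in (1) gives $s(m_j)\ge r(m_j)/m_{j+1}$. Both bounds follow.

(c) If $m_{J-1}\ge K/2$, then $s(m_{J-1})\le2/(\sigma K)$, so $n_{J-1}\ge K^2\sigma^2/2$. Otherwise $r(m_{J-1})\ge K$. This forces $\sigma=1$, and $n_{J-1}\ge1$ by (b). ∎

**Lemma A.2 (Majority vote).** *Let $k$ be odd, and let $M_k(\beta)$ be the mean of the majority of $k$ independent signs of mean $\beta$. Then $M_k$ is odd, and $M_k(\beta)\ge\frac13\min\{1,\sqrt k\beta\}$ for $\beta\in[0,1]$.*

*Proof.* Oddness holds by symmetry. Write $k=2n+1$. Differentiating the binomial tail gives

$$M_k'(\beta)=k\binom{2n}{n}4^{-n}(1-\beta^2)^n\ge0 .$$

We have $\binom{2n}n4^{-n}\ge(2k)^{-1/2}$. For $0\le\beta\le k^{-1/2}$, we also have $(1-\beta^2)^n\ge1-n\beta^2\ge1/2$. So $M_k'\ge\sqrt k/3$ on that interval, and integrating gives the claim. ∎

**Computations for Example 2.4.** In the first three rows, the checkpoints start at $m_1=p/\sigma$ and then double. Those below $p$ contribute $O(\sigma^2)$ in total. For $m_j\ge p$ we have $s(m_j)=\Theta(1/\sigma)$, so $n_j=\Theta(\sigma^2m_j/F(m_j))$. Summing gives these rows.

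In the last row, $r(m)/m$ decreases, so $n_j=\Theta(\max\{1,(m_j/r(m_j))^2\})$. The terms $(m_j/r(m_j))^2\le\sigma^2m_j^{2-2\alpha}$ sum to $O(\sigma^2)$. With Lemma A.1(c), this gives $N=\Theta(\sigma^2+J)$. The bounds $m_j^\alpha/\sigma\le m_{j+1}\le2\max\{p,m_j^\alpha\}$, together with doubling, give $c\log\log(1/p)\le J\le C(\log\log(1/p)+\log2\sigma)$.

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.2

**Compliance.** In a treatment round,

$$\mathbb P_\omega[z_t=1]=(1-\rho)\mathbb P_\omega[A^+]+\rho/2 .$$

Put $a_1=(1-\rho)a$, $a_2=\rho/2$ and $v=e^{m\theta}$. Then

$$a_1v^2+a_2-(a_1+a_2)v=(v-1)(a_1v-a_2).$$

The last factor is nonnegative, since $a_1v\ge ae^{-K}/2=\rho$. Also $\theta(v-1)\ge0$. Combining this with (2) for $A^+$ shows that $\{z_t=1\}$ has weight $a_1+a_2<1$ and credibility $m$.

By Lemma 2.5, nobody defies, and all types with $\mu_u\le0$ and $\kappa_u\le m$ comply. Control rounds are symmetric. So the two complier fractions sum to at least $F(m)$.

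**Votes.** Fix $\omega$. The responses of the types are the same in all treatment rounds of the block, and likewise in all control rounds. Given $E$, the selected votes are therefore i.i.d. A type whose action ignores $z_t$ contributes zero to their mean. Hence the mean is

$$\beta=\frac14\sum_{\text{two kinds of round}}\ \int_{\text{compliers}}\mathbb E_\omega\big[\chi(g+\theta)-\chi(g)\mid u\big]\,d\mathcal U(u).$$

The function $\chi$ is nondecreasing. For each type, $|g|\le2\sigma$ with probability at least $3/4$, and in that case $\chi(g+\theta)-\chi(g)=\theta/(3\sigma)$. So $\theta\beta\ge0$ and $|\beta|\ge|\theta|\,r(m)/16$.

**Credibility.** Let $d=\frac13\min\{1,h\,r(m)\}$. Since $\sqrt k\ge16h$, Lemma A.2 gives $|M_k(\beta)|\ge d|\theta|$. Moreover,

$$\mathbb P_\omega[B^+]=\rho2^{-\ell}(1+M_k(\beta))^\ell .$$

For $x\in[0,1/3]$, we have $1+x\ge e^{3x/4}$ and $1-x\le e^{-3x/4}$. Thus $B^+$ has weight $\rho2^{-\ell}$ and credibility $3\ell d/4$, which is at least $2m'$ by (3). The argument for $B^-$ is symmetric. The length of the block is $2k\ell\le514h^2\ell$. ∎

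### B.2 Proof of Theorem 3.3

**Levels.** The initial pair is a certificate of level $0$. The choice of $L_j$ gives (3) with $(m,m')=(m_j,m_{j+1})$, so each replacement advances one checkpoint.

At $m=m_{j_i}$, we have $\ell_0\min\{1,h\,r(m)\}\ge8K\min\{1,m\}\ge8m$. So merging preserves the level. In the last phase $h\,r(K)\ge K$, so $j_i=J$ and the final level is $K$.

**Cost of climbing.** Suppose the block leaving $m_j$ runs in phase $i$. We claim that

$$s(m_j)\le4/h. \tag{4}$$

This is clear for $i=0$. For $i\ge1$ we have $j\ge j_{i-1}$, so

$$r(m_l)/m_l<2/h\le1\qquad\text{for all }j<l\le J.$$

For $j\le l<J$, it follows that $r(m_l)\le r(m_{l+1})<m_{l+1}$, which forces $m_{l+1}\le2m_l$. Hence on $[m_l,m_{l+1}]$ we have $r(m)/m\le2r(m_{l+1})/m_{l+1}<4/h$. For $m\ge K$, the bound $F(K)\ge1/2$ gives $r(m)/m\le2r(K)/K<4/h$. This proves (4).

By (4) and Lemma A.1(b),

$$\frac{8m_{j+1}}{h\,r(m_j)}\le\frac{32n_j}{h^2}\qquad\text{and}\qquad h^2\le16n_j. \tag{5}$$

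So $h^2L_j=O(n_j)$, and all replacement blocks together take $O(N)$ rounds.

**Cost of merging.** Each phase starts with $a\ge a_*$. A replacement multiplies $a$ by $\gamma2^{-L_j}$. While $a<a_*$, a merge multiplies $a$ by

$$1+\gamma(2^{-\ell_0}-a)\ge1+\gamma a_*. \tag{6}$$

A phase therefore has $O(\sum_jL_j)$ merges, where the sum is over its replacements. Each merge takes $O(h^2)$ rounds, so the total is again $O(N)$. ∎

### B.3 Proof of Corollary 3.4

Let $J'=1+\lceil\log_2(K\sigma/p)\rceil$, so that $J'\ge J$. In every phase, change step 2 to run exactly $J'$ replacement blocks, each with $\ell=\ell_0+\lceil32n/h^2\rceil$. This schedule does not involve $F$.

By (5), $\ell\ge L_j$ for each checkpoint $m_j$ that Algorithm 2 leaves in this phase. So the certificate reaches level $m_{j_i}$. Surplus blocks keep that level, because $\ell\ge\ell_0$.

By (6), the phase takes $O(J'(n+h^2))$ rounds, including merges. There are $O(\log2\sigma)$ phases, and $h^2=O(\sigma^2)=O(n)$ by Lemma A.1(c). ∎

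## Appendix C: Proof of Theorem 4.2

Let $h=\lceil2\sigma\rceil$ and $\ell=\lceil8K/p\rceil$. After round $t_0$, run Block$(h,\ell)$ with $A^+=\xi$ and $\rho=\rho_0$, making both rounds of each pair treatment rounds. In these rounds,

$$G:=\mathbb E_u[\theta\mathbf 1\{z_t=1\}]=\tfrac12\rho_0\mu_u+(1-\rho_0)\mathbb E_u[\theta\mathbf 1_\xi].$$

Condition 1 gives $G\ge\mu_u\mathbb P_u[z_t=1]$, and this probability lies in $(0,1)$. As in Lemma 2.5, nobody defies. The types in condition 2 have $G\ge0\ge\mu_u-G$, so they comply.

The vote and credibility steps of Appendix B.1 now apply with $p/\sigma$ in place of $r(m)$. Since $\ell\min\{1,hp/\sigma\}\ge8K$, we obtain a certificate of level $K$ and weight $\rho_02^{-\ell}$.

Next, repeat Block$(h,\ell_0)$ and merge until $a\ge a_*$. The level is preserved because $h\,r(K)\ge1$. By (6), this takes $O(\ell+\log(1/\rho_0))$ blocks of $O(\sigma^2)$ rounds each. ∎

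## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 5.1

Build a strong certificate in at most $T/2$ rounds and keep it fixed. Run $n=\lfloor T/4\rfloor$ pairs of rounds as in step 2 of Algorithm 1. This time, draw a fresh exploration event $E_i$ of probability $\rho=\gamma a\ge\gamma a_*$ for each pair. The compliance step of Appendix B.1 applies unchanged.

Choose one round uniformly from pair $i$, call its data $(z_i,x_i,y_i)$, and put $I_i=\mathbf 1_{E_i}(2z_i-1)$. The IV estimate, set to $0$ if its denominator vanishes, is

$$\hat\theta=\frac{\sum_iI_iy_i}{\sum_iI_ix_i}=\theta+\frac{\sum_iI_ig_i}{\sum_iI_ix_i}.$$

In each state, the pairs $(I_ix_i,I_ig_i)$ are i.i.d. They satisfy

$$\mathbb E[I_ix_i]\ge\rho F(K)/4\ge\rho/8,\qquad \mathbb E[I_ig_i]=0,\qquad \mathbb E[(I_ig_i)^2]\le\sigma^2 .$$

By Chebyshev's inequality, $\sum_iI_ix_i\ge n\rho/16$ and $|\sum_iI_ig_i|\le\varepsilon n\rho/16$, except with total probability at most $512\sigma^2/(n\rho^2\varepsilon^2)$. ∎

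### D.2 Proof of Theorem 5.2

Let $\eta=1/(4K)$ and $H=\lceil\sqrt T\rceil$. We may assume $2\sigma/H\le\eta$, since otherwise $T=O(\sigma^2)=O(N)$. The policy has three stages.

1. Use Theorem 5.1 for $O(N)$ rounds to obtain $\hat\theta$ with $\mathbb P_\omega[|\hat\theta-\theta|>\eta]\le\eta$.
2. In each round, with probability $\eta$, recommend a fair coin and record the vote. Otherwise recommend $\mathbf 1\{\hat\theta>0\}$. Stop when the recorded votes sum to $\pm H$. This is Wald's sequential test.
3. Recommend the action indicated by the sign of that sum.

First suppose everyone complies in stages 2 and 3, and fix a state with $\theta\ne0$. As in Appendix B.1, the votes are i.i.d. with a mean $\beta$ that has the sign of $\theta$, and $|\beta|\ge|\theta|/(8\sigma)$.

By Wald's identity, stage 2 lasts at most $H/(\eta|\beta|)$ rounds in expectation. Its expected regret is therefore at most $8\sigma H/\eta$. By the gambler's ruin formula,

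$$|\theta|\,\mathbb P_\omega[\text{the test errs}]\le|\theta|e^{-2|\beta|H}\le2\sigma/H .$$

So stage 3 has expected regret at most $2\sigma T/H$. The total is $O(N+\sigma\sqrt T)$.

It remains to prove compliance, by induction on the round. Let $Q_t$ be the event that $z_t$ is the worse action. It requires that $\hat\theta$ has the wrong sign, that round $t$ explores, or that the test has erred. In the first case, either $|\theta|\le\eta$ or $|\hat\theta-\theta|>\eta$. If the earlier agents in these stages comply, then in every state

$$|\theta|\,\mathbb P_\omega[Q_t]\le3\eta<1/K .$$

By open-mindedness, every type has

$$\mathbb E_u[\theta\mathbf 1\{z_t=1\}]=\mathbb E_u[\theta_+]-\mathbb E_u[|\theta|\mathbf 1_{Q_t}]>0 .$$

Symmetrically, $\mathbb E_u[\theta\mathbf 1\{z_t=0\}]<0$. So agent $t$ complies. ∎

## Appendix E: Proofs for Section 6

### E.1 The Hard Instance

Let $\bar m=\min\{m:F(m)\ge1/2\}$, so $\bar m\le K$. Give each type a *default* action that is optimal under its prior. A type *deviates* if it takes the other action.

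At least half of the agents have $\kappa_u\ge\bar m$. So some set $W$ of such types, of mass at least $1/4$, shares one default. We take this default to be control. The other case follows by the relabeling $(x,\theta,g)\mapsto(1-x,-\theta,g+\theta)$. Let $b$ be the mass of types outside $W$ whose default is control. Then $b/\mathcal U(W)\le3$.

Let $\nu$ and $\lambda$ be the densities of $\mathcal N(0,\sigma^2/32)$ and $\mathcal N(0,\sigma^2/8)$. Rescaling $y$ by $\sigma$ shows that, for $i\in\{1,2\}$, $f\in\{\nu,\lambda\}$ and an absolute constant $C$,

$$\sup_{|\theta|\le1}|\nu^{(i)}(y+\theta)|\le\frac C\sigma\lambda(y),\qquad\int\frac{\sup_{|\theta|\le1}|f^{(i)}(y+\theta)|^2}{f(y)}\,dy\le\frac C{\sigma^2}. \tag{7}$$

The state is $\theta\in[-1,1]$, and each type keeps its given prior. The baseline density is $\nu(y+\theta)$ for types outside $W$. For types in $W$, it is

$$\lambda_\theta(y)=\lambda(y)+\frac b{\mathcal U(W)}\big(\nu(y)-\nu(y+\theta)\big).$$

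This integrates to one. For $\sigma\ge\sigma_0$, (7) gives $\lambda/2\le\lambda_\theta\le2\lambda$. So both $g$ and $g+\theta$ are sub-Gaussian with second moment at most $\sigma^2$, which also justifies the relabeling. Treated outcomes have density $\nu(y)$ outside $W$ and $\lambda_\theta(y-\theta)$ in $W$.

Fix the responses of the types to some message. Let $q_\theta(x,y)$ be the density of the resulting observation, and define the random function

$$\zeta(\theta)=\frac{q_\theta(x,y)}{q_0(x,y)}-1 .$$

Then $\zeta(0)=0$ and $\mathbb E_0[\zeta(\theta)]=0$, where $\mathbb E_0$ is expectation in state $0$. Write $[\zeta]=\sup|\zeta'|+\sup|\zeta''|$, with suprema over $[-1,1]$.

**Lemma E.1 (Information in one round).** *There is an absolute constant $C$ such that $\mathbb E_0\big([\zeta]^2\big)\le C/\sigma^2$ for all responses. If no type in $W$ deviates and the deviating types have mass at most $p$, then $[\zeta]\le Cp/\sigma$ surely.*

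*Proof.* Let $f_\theta$ be the outcome density of one type under its action, and put $\bar f=\sup_\theta|\partial_\theta f_\theta|+\sup_\theta|\partial_\theta^2f_\theta|$. By (7), each of the four possible densities has $\int\bar f^2/f_0\,dy\le C/\sigma^2$. Integrating over the types that choose $x$, Cauchy–Schwarz gives

$$[\zeta]^2q_0(x,y)\le\frac{(\int\bar f\,d\mathcal U)^2}{\int f_0\,d\mathcal U}\le\int\frac{\bar f^2}{f_0}\,d\mathcal U .$$

Summing over $x$ and integrating over $y$ proves the first claim.

For the second claim, treated outcomes have density $\nu$ in every state, so $\zeta=0$ when $x=1$. Let $b'$ be the mass outside $W$ that chooses control. Then $|b'-b|\le p$, and

$$q_\theta(0,y)-q_0(0,y)=(b'-b)\big(\nu(y+\theta)-\nu(y)\big),\qquad q_0(0,y)\ge\lambda(y)/4 .$$

The first inequality in (7) finishes the proof. ∎

### E.2 A Speed Limit for Martingales

**Lemma E.2.** *Let $\bar m>0$. Let $R:[0,\infty)\to(0,\infty)$ be nondecreasing, and put $S(x)=\min\{1,\sup_{y\ge x,\,y>0}R(y)/y\}$. Let $(X_t,\mathcal F_t)$ be a square-integrable martingale in a separable Hilbert space, with $X_0=0$. Let $z_{t+1}$ be $\mathcal F_t$-measurable, and set*

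$$M_t=\|X_t\|,\qquad V_t=\mathbb E[M_t\mid z_{t+1}],\qquad Z_t=\max\{M_t,V_t\},\qquad\Delta_t=X_{t+1}-X_t .$$

*Suppose that $\|\Delta_t\|\le R(Z_t)$ on $\{Z_t<\bar m\}$, and $\mathbb E[\|\Delta_t\|^2\mid\mathcal F_t]\le R(Z_t)^2$ on $\{Z_t\ge\bar m\}$. Define*

$$b_0=0,\qquad b_{t+1}=b_t+460R(b_t)S(b_t).$$

*Then $\mathbb EM_t\le b_t/2$ whenever $b_t<\bar m$.*

*Proof.* As in Lemma A.1(a), $S$ is nonincreasing and $S(x)\le2S(2x)$. Define

$$w(x)=\frac{S(2x)}{R(2x)}\mathbf 1\{x<\bar m\},\qquad\psi(x)=\exp\int_0^xw,\qquad\phi(x)=\int_0^x(x-y)\psi(y)\,dy .$$

The function $w$ is bounded and nonincreasing. So $\phi''=\psi$ is bounded and nondecreasing, and $\phi$ is convex and strictly increasing. The function $\Gamma=\psi R^2$ is also nondecreasing. We establish three inequalities.

**(i) One step.** We claim that

$$\mathbb E[\phi(M_{t+1})\mid\mathcal F_t]\le\phi(M_t)+\tfrac e2\Gamma(Z_t).$$

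The map $v\mapsto\phi(\|v\|)$ is continuously differentiable. Away from $0$, its Hessian has eigenvalues $\psi(\|v\|)$ and $\phi'(\|v\|)/\|v\|\le\psi(\|v\|)$. In the Taylor expansion at $X_t$, the linear term has conditional mean zero. The remainder is at most $\frac12\psi(M_t+\|\Delta_t\|)\|\Delta_t\|^2$.

If $Z_t\ge\bar m$, then $\psi\le\psi(Z_t)$ everywhere. If $Z_t<\bar m$, then $w\le1/R(Z_t)$ on $[Z_t,\infty)$, so $\psi(M_t+\|\Delta_t\|)\le\psi(Z_t+R(Z_t))\le e\,\psi(Z_t)$. The claim follows in both cases.

**(ii) If $S(x)<1$, then $\Gamma(x)\le14S(x)^2\phi(x)$.** Let $d=R(x)/(2S(x))$. Since $S(x)\ge R(x)/x$, we have $d\le x/2$. So $w\le S(x)/R(x)=1/(2d)$ on $[x-d,x]$, and $\psi\ge e^{-1/2}\psi(x)$ there. Therefore $\phi(x)\ge e^{-1/2}\psi(x)d^2/2$. This gives the bound, as $8\sqrt e<14$.

**(iii) If $a<\bar m$, then $\phi(a)\le\phi'(a)/w(a)$.** For $y\le a$, we have $w(a)\phi'(y)\le\int_0^yw\psi\le\psi(y)$. Integrate over $y\in[0,a]$.

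**Induction.** Let $a_t=b_t/2$. We show that $\mathbb E\phi(M_t)\le\phi(a_t)$ whenever $b_t<\bar m$. Jensen's inequality then gives the lemma.

The times with $S(a_t)=1$ form an initial segment. Through that segment, and one step beyond it, the stronger bound $M_t\le a_t$ holds almost surely. Indeed, it holds at $t=0$. If it holds at $t$ and $S(a_t)=1$, then $Z_t\le a_t<\bar m$ and $S(2a_t)\ge1/2$. So $M_{t+1}\le a_t+R(a_t)\le a_{t+1}$.

Now let $a=a_t$ satisfy $S(a)<1$, and assume $\mathbb E\phi(M_t)\le\phi(a)$. Using monotonicity of $\Gamma$ for $x\le a$, together with (ii), we get

$$\Gamma(x)\le14S(a)^2\big(\phi(a)+\phi(x)\big)\qquad\text{for all }x\ge0 .$$

Conditional Jensen gives $\mathbb E\phi(Z_t)\le\mathbb E\phi(M_t)+\mathbb E\phi(V_t)\le2\phi(a)$. By (i), then (iii) and $S(a)\le2S(2a)$,

$$\mathbb E\phi(M_{t+1})\le\phi(a)+21e\,S(a)^2\phi(a)\le\phi(a)+230R(2a)S(2a)\,\phi'(a).$$

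By convexity, the right side is at most $\phi(a_{t+1})$. ∎

### E.3 Proof of Theorem 6.1

Let $\mathcal F_t$ contain the history and all of the planner's private randomness, so that $z_{t+1}$ is $\mathcal F_t$-measurable. Work in state $0$. The likelihood function $L_t(\theta)=d\mathbb P_\theta^t/d\mathbb P_0^t$ satisfies $L_0=1$ and $L_{t+1}=L_t(1+\zeta)$, where $\zeta$ corresponds to the responses to $z_{t+1}$.

**Step 1: The statistical term.** Since $|\zeta(\theta)|\le|\theta|[\zeta]$, Lemma E.1 gives $\mathbb E_0L_t(\theta)^2\le e^{Ct\theta^2/\sigma^2}$. Total variation is at most $\frac12(\mathbb E_0L_t(\theta)^2-1)^{1/2}$. This proves the bound for $t\le c\sigma^2/\theta^2$.

It remains to prove it for $t\le cN$. If $F(0)>0$, Lemma A.1(b) and the doubling of the checkpoints give

$$\sum_{j<J:\ m_j\ge\bar m}n_j\le4\sigma^2\sum_{j<J}m_{j+1}^2\le10K^2\sigma^2. \tag{8}$$

The case $N\le20K^2\sigma^2$ is covered by the bound just proved. So assume $N>20K^2\sigma^2$. Then $\bar m>0$.

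**Step 2: Which agents a message can move.** Use the Sobolev space on $[-1,1]$ with norm

$$\|f\|^2=f(0)^2+f'(0)^2+\int_{-1}^1(f'')^2 .$$

Both $\sup|f|$ and $\sup|f'|$ are at most $2\|f\|$. Since $\zeta(0)=0$, the product rule gives $\|f\zeta\|\le8\|f\|[\zeta]$.

Set $X_t=10K(L_t-1)$ and use the notation of Lemma E.2. Then

$$\|\Delta_t\|\le8(10K+M_t)[\zeta]. \tag{9}$$

By Lemma E.1, $X_t$ is square-integrable. It is a martingale because each point evaluation is one.

The likelihood of the message $z_{t+1}$, relative to state $0$, is $\Lambda(\theta)=\mathbb E_0[L_t(\theta)\mid z_{t+1}]$. We have $\Lambda(0)=1$ and $\|\Lambda-1\|\le V_t/(10K)$. Hence $|\Lambda(\theta)-1|\le V_t|\theta|/(5K)$.

Suppose $V_t<\bar m\le K$. Then $|\log\Lambda(\theta)|\le V_t|\theta|$, so

$$\mathbb E_u[\theta e^{-V_t\theta}]\le\mathbb E_u[\theta\Lambda(\theta)]\le\mathbb E_u[\theta e^{V_t\theta}], \tag{10}$$

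where the message is fixed and the expectations are over $\theta$. If $\kappa_u>V_t$, both outer terms have the strict sign of $\mu_u$, so type $u$ keeps its default. Thus no type in $W$ deviates, and the deviating mass is at most $F(V_t)$. Lemma E.1 gives

$$[\zeta]\le C\,r(V_t)\qquad\text{on }\{V_t<\bar m\}. \tag{11}$$

If $F(0)=0$, then (9) and (11) show by induction that $X_t=0$ for all $t$. This proves the theorem when $N=\infty$. From now on let $F(0)>0$.

**Step 3: Applying the speed limit.** Let $R(x)=C_1r(x)$ for $x\le\bar m$, and $R(x)=xR(\bar m)/\bar m$ for $x\ge\bar m$. Here $C_1\ge1$ is a large constant depending on $K$.

On $\{Z_t<\bar m\}$, (9) and (11) give $\|\Delta_t\|\le R(Z_t)$. On $\{Z_t\ge\bar m\}$, we have $10K+M_t\le11KZ_t/\bar m$, and $1/\sigma\le2r(\bar m)$. So (9) and Lemma E.1 give the required second-moment bound, and Lemma E.2 applies.

Let $\tau$ be the first $t$ with $b_t\ge\bar m$. It is finite, since the steps below $\bar m$ are at least $460R(0)S(\bar m)>0$. For $t<\tau$,

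$$d_{\mathrm{TV}}(\mathbb P_\theta^t,\mathbb P_0^t)=\tfrac12\mathbb E_0|L_t(\theta)-1|\le\frac{\mathbb E_0M_t}{10K}\le\frac1{20}.$$

**Step 4: Counting steps.** It remains to show that $\tau\ge cN$. On $[0,\bar m]$ we have $S\le C_1s$. So, with $D=460C_1^2$,

$$b_{t+1}-b_t\le D\,r(b_t)s(b_t)\qquad\text{for }t<\tau .$$

If $b_t\le m_j<\bar m$, then $b_{t+1}\le m_j+D\,r(m_j)\le(1+D)m_{j+1}$. Checkpoints below $K$ at least double, so one step passes at most $2+\log_2(1+D)$ of them. There are therefore $O(\tau)$ checkpoints below $\bar m$. We split them into two classes.

*Checkpoints with $r(m_j)\ge m_j/(4D)$.* Here $m_{j+1}\le8D\,r(m_j)$, so $n_j\le64D^2$ by Lemma A.1(b). These checkpoints contribute $O(\tau)$ to $N$.

*Checkpoints with $r(m_j)<m_j/(4D)$.* Here $m_{j+1}\le2m_j$, and every step that starts below $m_j$ is shorter than $m_j/4$. So the first $b_t\ge m_j/2$ lies below $3m_j/4$. By Lemma A.1(a), a step starting in $[m_j/2,m_j)$ has length at most $2D\,r(m_j)s(m_j)$. The number of such steps is therefore at least

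$$\frac{m_j}{8D\,r(m_j)s(m_j)}\ge\frac{n_j}{16D}.$$

These intervals are disjoint, so this class contributes at most $16D\tau$ to $N$.

By (8), the checkpoints below $\bar m$ account for at least $N/2$. Hence $\tau\ge cN$. ∎

**Deduction of the lower bounds in Theorem 2.3.** The theorem gives $d_{\mathrm{TV}}(\mathbb P_\vartheta^t,\mathbb P_{-\vartheta}^t)\le1/10$ for $t\le c(N+\sigma^2/\vartheta^2)$.

For estimation, take $\vartheta=2\varepsilon$. An estimate that is $\varepsilon$-accurate with probability $3/4$ in both states would force this distance to be at least $1/2$.

For regret, the expected regrets of such a round in the two states sum to

$$\vartheta\big(\mathbb P_\vartheta[x_t=0]+\mathbb P_{-\vartheta}[x_t=1]\big)\ge0.9\,\vartheta .$$

Taking $\vartheta=1$ gives worst-case regret at least $0.45\min\{T,\lfloor cN\rfloor\}$. Taking $\vartheta=\min\{1,\sigma\sqrt{c/T}\}$ gives $\Omega(\min\{T,\sigma\sqrt T\})$. The larger of the two is $\Omega(\min\{T,N+\sigma\sqrt T\})$. ∎

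### E.4 Proof of Proposition 6.2

Here $\bar m\ge1$. We show by induction that, in the stated range of $t$, only types with $\kappa_u<1$ deviate. This is clear in round 1, when messages carry no information. Suppose it holds through round $t$, and fix $\theta\ne0$.

Take $\sigma_0$ large enough that Lemma E.1 gives $|\zeta(\theta)|\le1/2$. Each increment $Y$ of $\log L_t(\theta)$ then satisfies $|Y|\le\delta:=Cp|\theta|/\sigma$, and $e^Y$ has conditional mean $1$. By Jensen's inequality and Hoeffding's lemma, the conditional mean of $Y$ lies in $[-\delta^2/2,0]$. Applying Hoeffding's lemma again gives

$$\mathbb E_0L_t(\theta)^k\le e^{k^2t\delta^2}\qquad\text{for all real }k\text{ with }|k|\ge1. \tag{12}$$

Consider a message in round $t+1$ of probability at least $\eta$, with likelihood $\Lambda$. Conditional Jensen gives $\eta\Lambda(\theta)^k\le e^{k^2t\delta^2}$. Choose

$$k=\pm\sqrt{\log(e/\eta)/(t\delta^2)} .$$

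If the constant $c$ in the statement is small enough, then $|k|\ge1$ and

$$|\log\Lambda(\theta)|\le2\delta\sqrt{t\log(e/\eta)}\le|\theta|/2 .$$

As in (10), no type with $\kappa_u\ge1$ deviates in round $t+1$. This completes the induction. Finally, (12) with $k=2$ bounds the total variation by $\frac12(e^{4t\delta^2}-1)^{1/2}\le1/20$. ∎
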